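# Many One-dimensional Tasks Have Dimension (d+1)/2: Predictive Variances and Shared Dictionaries in Multi-task Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Chowdhury and Gopalan for multi-task Bayesian optimization are governed by the sum, over all queries, of the largest predictive variance. We ask how this sum grows with the number of tasks when the tasks are equally simple but vary along different directions. For $n$ independent tasks on $[0,1]^d$, each with a Matérn-$\nu$ kernel along one direction, we show that its worst-case value after $T$ queries is
$$\min\Big\{n^{\frac{2\nu}{2\nu+1}}T^{\frac1{2\nu+1}},\;T^{\frac{d+1}{4\nu+d+1}}\Big\}\cdot T^{o(1)}.$$
Up to a factor $\log n$, this is also the worst-case size of the smallest accurate Nyström dictionary. Many one-dimensional tasks therefore behave like a single task in dimension $(d+1)/2$. The main tool is a sharp incidence theorem for ordered sequences of points and hyperplanes, which extends a planar theorem of Cohen, Pohoata and Zakharov.

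## 1 Introduction

In multi-task Bayesian optimization, one query returns a noisy value of every task. Chowdhury and Gopalan (2020), henceforth CG, measure the uncertainty at a point by the operator norm of its predictive covariance. The sum $\sum_t\|\Gamma_t(x_t,x_t)\|$ enters the regret bound of their algorithm MT-KB, and it bounds the dictionary size of its budgeted version MT-BKB.

For separable kernels this sum does not grow with the number of tasks. CG state the same conclusion for independent tasks with different stationary kernels (their Lemma 6). That statement turns out to be false, which raises a basic question: *how much can differently oriented tasks share?*

The simplest case is that of rotated copies of a one-dimensional kernel. Perfect sharing would give the rate of dimension $1$, while a volume count gives the rate of dimension $d$. Neither is correct. Our contributions are as follows.

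- We determine the worst-case sum for every $n$, $d$ and $\nu$. There is no sharing up to a threshold number of tasks. Beyond it, further tasks are essentially free.
- We determine the size of the smallest dictionary that preserves all predictive variances. The lower bound applies to every method of selecting the dictionary from the queries.
- For $\nu<1$, we prove the sharp replacement for the inequality of CG for Matérn kernels with arbitrary anisotropy.
- We prove that a sequence of points in $[0,1]^d$, each at the centre of a $\delta$-slab that avoids its predecessors, has length at most $\delta^{-(d+1)/2-o(1)}$.

**Related work.** For one task, the information gain of Matérn kernels is well understood (Vakili et al., 2021; Janz et al., 2026). Variance sampling gives dictionaries of about that size (Alaoui and Mahoney, 2015; Calandriello et al., 2019). For our tasks, the valid bound in CG is the sum of the $n$ information gains. Basu et al. (2025) control the size of sparsifiers of positive semidefinite matrices by a combinatorial parameter, which must then be estimated for each family.

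Cohen, Pohoata and Zakharov (2025), henceforth CPZ, proved the slab bound for $d=2$ when each slab avoids *all* other points, and applied it to Heilbronn's triangle problem. We follow their plan, which combines phase-space cells, a coarse incidence count, and the high–low method of Roth (1972) and Guth et al. (2019). To our knowledge, neither the ordered version nor the version for hyperplanes in higher dimensions was known.

Our dictionary lower bound uses algebraic integers of trace zero. This idea is not ours. We recall it from Pohoata's 2026 work on the planar problem, which followed a construction of Hunter et al. (2026). We prove the version that we need.

## 2 Problem statement

Fix $d\ge2$, $\nu>0$ and a regularizer $\eta>0$. Write $\mathcal X=[0,1]^d$ and $d_\star=(d+1)/2$. Constants $c,C$ may depend on fixed parameters, but never on $n$, $T$ or the scale $\delta$.

**Tasks.** Let $k_\nu$ be the Matérn kernel with unit variance and a fixed lengthscale. Its reproducing kernel Hilbert space on $\mathbb R$ is $H^{\nu+1/2}(\mathbb R)$, with an equivalent norm $\|\cdot\|$. For unit vectors $\theta_1,\dots,\theta_n$, put
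$$k_j(x,x')=k_\nu(|\theta_j\cdot(x-x')|),\qquad \Gamma=\operatorname{diag}(k_1,\dots,k_n).$$
Each $k_j$ is stationary and has maximum information gain $\gamma_T(k_j,\eta)=\tilde O(T^{1/(2\nu+1)})$.

**Predictive variances.** After queries $x_1,\dots,x_t$, the predictive covariance $\Gamma_t(x,x)$ is diagonal, with entries
$$\sigma_{t,j}^2(x)=\eta\,\sup_{\phi\ne0}\frac{\phi(\theta_j\cdot x)^2}{\eta\|\phi\|^2+\sum_{s\le t}\phi(\theta_j\cdot x_s)^2}.\tag{1}$$

**Dictionaries.** A dictionary is a set $\mathcal D\subset\{x_1,\dots,x_T\}$. Let $P_j$ be the orthogonal projection onto the span of the kernel sections at $\theta_j\cdot x$, $x\in\mathcal D$. The Nyström covariance $\tilde\Gamma_T(x,x)$ is obtained by replacing $\phi$ with $P_j\phi$ in the sum in (1) (CG, Lemma 8). For a fixed $\rho>1$, we call $\mathcal D$ *accurate* if
$$\rho^{-1}\Gamma_T(x,x)\preceq\tilde\Gamma_T(x,x)\preceq\rho\,\Gamma_T(x,x)\qquad\text{for all }x\in\mathcal X.$$

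**Performance metrics.** Taking suprema over all directions and all query sequences, we study
$$\Lambda(n,T)=\sup\sum_{t=1}^T\|\Gamma_t(x_t,x_t)\|,\qquad m(n,T)=\sup\;\min\{|\mathcal D|:\mathcal D\text{ accurate}\}.$$

## 3 Our approach

### 3.1 From variances to empty slabs

By (1), a large variance at $x_t$ is witnessed by a function of one linear coordinate that is large at $x_t$ and small at most earlier queries. Smoothness keeps this function large on a slab near $x_t$. After splitting the queries into classes, that slab contains no earlier query of the same class. When $\nu>1$ the slab need not contain $x_t$, so our geometric theorem allows off-centre slabs.

### 3.2 Counting empty slabs

Consider the signed distances from each hyperplane to the earlier points. If the sequence is too long, then after a suitable rescaling the distribution of these distances has two properties. An entropy estimate gives it substantial mass near zero. A Fourier estimate makes it Hölder regular down to the width of the slabs. Together these rule out a gap near zero.

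## 4 Theoretical results

We begin with the geometric theorem. All proofs are in the appendix.

**Theorem 1 (Ordered point–hyperplane bound).** *Fix $C_0\ge2$ and $\epsilon>0$. Let $0<\delta\le1/2$, let $x_1,\dots,x_N\in\mathcal X$, let $\vartheta_1,\dots,\vartheta_N$ be unit vectors, and put $D_{ij}=\vartheta_i\cdot(x_j-x_i)$. Suppose that:*

- *(G1) for each $i$, some subinterval of $[-\delta,\delta]$ of length $\delta/C_0$ contains no $D_{ij}$ with $j<i$;*
- *(G2) every index set on which $|D_{ij}|\le\delta$ for all $i,j$ has at most $C_0\log(1/\delta)$ elements.*

*Then $N\le C\delta^{-d_\star-\epsilon}$. In particular, this holds if $|D_{ij}|>\delta$ for all $j<i$.*

The exponent $d_\star$ is sharp, even when $|D_{ij}|>\delta$ for all $j\ne i$ (Lemma B.2).

### 4.1 Variance and dictionary bounds

Define
$$\Psi(n,T)=\min\Big\{n\,(T/n)^{\frac1{2\nu+1}},\;T^{\frac{d_\star}{2\nu+d_\star}}\Big\}.$$

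**Theorem 2 (Sum of predictive variances).** *For every $\epsilon>0$ and all $n,T\ge1$,*
$$c\,\Psi(n,T)\le\Lambda(n,T)\le C\,T^{\epsilon}\,\Psi(n,T).$$

The first term of $\Psi$ is the cost of $n$ separate problems with $T/n$ queries each. It is the smaller term until $n=T^{(d-1)/(4\nu+d+1)}$. The second term is the usual Matérn rate with the dimension replaced by $d_\star$.

For example, take $\nu=3/2$ and $d=5$. One task has exponent $1/4$, and a five-dimensional task has exponent $5/8$. Any number $n\ge T^{1/3}$ of one-dimensional tasks has worst-case exponent $1/2$.

**Remark 1.** Lemma 6 of CG bounds the sum by $2\eta\max_j\gamma_T(k_j,\eta)$ for stationary diagonal kernels. Its proof takes the task of largest predictive variance to be the same in every round. Theorem 2 shows that the conclusion can fail by a power of $T$, already for $d=2$. Their Theorems 2 and 3 are stated in terms of the sum itself and do not use this lemma.

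**Theorem 3 (Size of a shared dictionary).** *For every $\epsilon>0$, all $n\ge1$ and all $T\ge C$,*
$$c\,T^{-\epsilon}\,\Psi(n,T)\le m(n,T)\le C\,T^{\epsilon}\log(2n)\,\Psi(n,T).$$

The upper bound samples each query in proportion to the operator norm of its predictive covariance. This is the rule that MT-BKB approximates. It is therefore nearly optimal in the worst case, although it may need polynomially more points than any single task.

Finally, for rough kernels we show that one-dimensional tasks are the extreme case among all anisotropies.

**Theorem 4 (Arbitrary anisotropy).** *Let $\nu<1$ and $k_j(x,x')=k_\nu(|A_j(x-x')|)$, with arbitrary $A_1,\dots,A_n\in\mathbb R^{d\times d}$. For every $\epsilon>0$ and every query sequence,*
$$\sum_{t=1}^T\|\Gamma_t(x_t,x_t)\|\le C\,T^\epsilon\Big(\max_j\gamma_T(k_j,\eta)\Big)^{\varrho},\qquad \varrho=\frac{(2\nu+1)\,d_\star}{2\nu+d_\star}.$$
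*The constant does not depend on $n$ or on the matrices, and $\varrho$ cannot be decreased.*

## 5 Concluding remarks

The cost of sharing queries among differently oriented tasks is set by point–hyperplane incidences. Three questions remain open. We have not proved Theorem 4 for $\nu\ge1$. Tasks that depend on several directions lead to flats of higher codimension, for which we do not know the exponent. We have also not determined the minimax regret for these kernels.

## References

- A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
- A. Basu, P. Kothari, Y. Liu and R. Meka. Sparsifying sums of positive semidefinite matrices. Preprint, 2025.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Gaussian process optimization with adaptive sketching: scalable and no regret. COLT, 2019.
- S. R. Chowdhury and A. Gopalan. No-regret algorithms for multi-task Bayesian optimization. arXiv:2008.08885, 2020.
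- A. Cohen, C. Pohoata and D. Zakharov. Lower bounds for incidences. Invent. Math., 2025.
- L. Guth, N. Solomon and H. Wang. Incidence estimates for well spaced tubes. GAFA, 2019.
- Z. Hunter, C. Pohoata, J. Verstraete and S. Zhang. Large point-line matchings and small Nikodym sets. Preprint, 2026.
- D. Janz, A. Akhavan and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026.
- K. F. Roth. On a problem of Heilbronn, II. Proc. London Math. Soc., 1972.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

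# Appendix

## A Ordered incidences

### A.1 Three lemmas

Let $\Delta=\{z=(p,q):p,q\ge0,\ p+q\le1\}$. For $g:\Delta\to\mathbb R$, write
$$\partial_sg(z)=\frac{g(z+se_1)+g(z+se_2)-2g(z)}{s},\qquad 0<s\le1-|z|_1.$$

**Lemma A.1 (Choice of scale).** *Let $g$ be Lipschitz, with $g(0)=0$ and $g=\alpha$ on $\{p+q=1\}$. Let $\lambda<2\alpha$. Call $z$ good if $|z|_1<1$ and $\inf_s\partial_sg(z)>\lambda$. Then the good points have positive Lebesgue measure.*

**Proof.** Say that $\ell\in\mathbb R^2$ *supports* $g$ at $z$ if $g(z+w)\ge g(z)+\ell\cdot w$ for all sufficiently small $w\ge0$. Let $\mathcal L$ be the set of $\ell$ with $\ell_1+\ell_2>\lambda$ that support $g$ at some good point. This set is bounded, since $g$ is Lipschitz.

Fix $\alpha'\in(\lambda/2,\alpha)$. A minimizer of $g(z)-\alpha'|z|_1$ over $\Delta$ has $|z|_1<1$ and is good. Hence $(\alpha',\alpha')\in\mathcal L$.

Put $\kappa=(2\alpha'-\lambda)/5$. Choose $\mu>0$ so that $\mu|\ell|^2\le\kappa$ and $\mu|\ell|\le1/4$ on $\mathcal L$. Let $\Phi(\ell)=\ell_1+\ell_2+\mu|\ell|^2$, and pick $\ell\in\mathcal L$ with
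$$\Phi(\ell)>\sup_{\mathcal L}\Phi-\min\{\kappa,\mu\kappa^2/2\}.$$
Then $\ell_1+\ell_2\ge\lambda+3\kappa$, and $\mathbf n=\nabla\Phi(\ell)$ has positive coordinates.

Let $z^*$ be a good point at which $\ell$ supports $g$. On a small square $B=[0,r]^2$, the function $h(w)=g(z^*+w)-g(z^*)-\ell\cdot w$ is nonnegative. Define
$$\tilde h(w)=\min_{w'\in B}\big\{h(w')+\kappa|w-w'|\big\}.$$
This function is $\kappa$-Lipschitz and satisfies $0\le\tilde h(w)\le\kappa|w|$. Any minimizer $w'$ has $|w'|\le2|w|$, and $h(w'')\ge h(w')-\kappa|w''-w'|$ for all $w''\in B$.

For small $w$, the point $z^*+w'$ is good. Indeed, for $s\le r/2$ the last inequality gives $\partial_sg(z^*+w')\ge\lambda+\kappa$. For $s\ge r/2$, the quantity $\partial_sg(z^*+w')$ differs from $\partial_sg(z^*)$ by $O(|w|/r)$.

Suppose that the good set is null. Then for almost every small $w\in B$, we have $w'\ne w$ and $\tilde h$ has a gradient $b$ at $w$. The function $h(w')+\kappa|\cdot-w'|$ touches $\tilde h$ from above at $w$, so $|b|=\kappa$. For small $e\ge0$,
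$$h(w'+e)-h(w')\ge\tilde h(w+e)-\tilde h(w)=b\cdot e+o(|e|).$$
Thus $\ell+b-(\varsigma,\varsigma)\in\mathcal L$ for all small $\varsigma>0$, and therefore
$$\mathbf n\cdot b+\mu\kappa^2=\Phi(\ell+b)-\Phi(\ell)\le\mu\kappa^2/2.$$
So $\mathbf n\cdot\nabla\tilde h\le-\mu\kappa^2/2$ almost everywhere in $B$ near $0$. By Fubini's theorem and continuity, $\tilde h(s\mathbf n)<\tilde h(0)=0$ for small $s>0$. This is a contradiction. ∎

We identify a partition of $[N]$ with the class of a uniformly random index. We write $H$ for entropy and $I$ for mutual information.

**Lemma A.2 (Ordered pairs).** *Let $Q$ and $L$ be partitions of $[N]$. At least $N^2\exp(-I(Q;L)-2)$ pairs $j\le i$ satisfy $Q(j)\cap L(i)\ne\emptyset$.*

**Proof.** Let $a_k=|\{j\in Q(k):j\le k\}|$ and $b_k=|\{i\in L(k):i\ge k\}|$. The pair of classes $(Q(k),L(k))$ contributes at least $a_kb_k$ pairs. The total is therefore at least
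$$\sum_k\frac{a_kb_k}{|Q(k)\cap L(k)|}.$$
Since $m!\ge(m/e)^m$, the mean of $\log a_k$ is at least $\log N-H(Q)-1$. Likewise, the mean of $\log b_k$ is at least $\log N-H(L)-1$. The mean of $\log|Q(k)\cap L(k)|$ equals $\log N-H(Q,L)$. The arithmetic–geometric mean inequality finishes the proof. ∎

Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. The next lemma is a form of the classical $L^2$ smoothing of the Radon transform.

**Lemma A.3 (Frequency bound).** *Let $(a_j,y_j)_{j\in P}$ and $(\xi_i,c_i)_{i\in L}$ lie in $[0,1]^{d-1}\times\mathbb R$, and let $0<w\le1$. Suppose that each cube of side $w$ contains at most $A$ members of the first family and at most $B$ of the second. Then*
$$\int_{1/w\le|\tau|\le2/w}\Big|\sum_{i\in L,\,j\in P}\mathrm e\big(\tau(y_j-c_i-\xi_i\cdot a_j)\big)\Big|\,d\tau\le Cw^{-d_\star}\sqrt{AB\,|P||L|}.$$

**Proof.** If each cube of side $w$ contains at most $A$ of the points $z_l\in\mathbb R^d$, then every cube $\Omega$ of side $O(1/w)$ satisfies
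$$\int_\Omega\Big|\sum_lb_l\,\mathrm e(\zeta\cdot z_l)\Big|^2d\zeta\le Cw^{-d}A\sum_l|b_l|^2.\tag{2}$$
To see this, majorize $1_\Omega$ by a function of integral $O(w^{-d})$ whose Fourier support has radius $O(w)$, and expand the square.

Write the integral in the lemma as the integral of the sum against a function $m(\tau)$, where $|m|\le1$ and $m$ is supported on the same range. Fix a Schwartz function $\varphi$ with compact Fourier support and $\varphi\ge1$ on $[0,1]^{d-1}$. Set
$$U(b,\tau)=\sum_j\mathrm e(\tau y_j-b\cdot a_j),\qquad h(\xi,c)=\varphi(\xi)\int m(\tau)\,U(\tau\xi,\tau)\,\mathrm e(-\tau c)\,d\tau.$$
The integral equals $\sum_ih(\xi_i,c_i)/\varphi(\xi_i)$. The Fourier support of $h$ lies in a cube of side $O(1/w)$. Fourier inversion, Cauchy–Schwarz and (2) bound this sum by $C\|h\|_2(w^{-d}B|L|)^{1/2}$.

Plancherel's theorem in $c$ and the substitution $b=\tau\xi$ give
$$\|h\|_2^2\le w^{d-1}\int_{1/w\le|\tau|\le2/w}\int|\varphi(b/\tau)|^2\,|U(b,\tau)|^2\,db\,d\tau\le Cw^{-1}A|P|.$$
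The last step applies (2) on cubes of side $1/w$ and sums using the decay of $\varphi$. ∎

### A.2 The incidence bound (Proof of Theorem 1)

Applying (G2) to small cubes gives $N\le C\delta^{-d}\log(1/\delta)$. If the theorem fails, there are therefore configurations with $\delta\to0$ and $N\ge\delta^{-d_\star-\epsilon}$. All limits below are along subsequences of these. Deleting indices preserves both hypotheses.

**Step 1: coordinates.** Keep a constant fraction of the indices, permute coordinates and change signs, so that each $\vartheta_i$ is a positive multiple of $(-\xi_i,1)$ with $\xi_i\in[-1,1]^{d-1}$. Write $x_i=(a_i,y_i)$ and
$$E_{ij}=y_j-y_i-\xi_i\cdot(a_j-a_i).$$
Then $|D_{ij}|\le|E_{ij}|\le\sqrt d\,|D_{ij}|$. By (G1), after keeping another constant fraction, there is a fixed interval $J$ such that
$$E_{ij}/\delta\notin J\qquad\text{for all }j<i.\tag{3}$$

**Step 2: cells.** For $z=(p,q)\in\Delta$, put $u=\delta^p$ and $v=\delta^q$. Round $a_i$ down to $\bar a\in u\mathbb Z^{d-1}$ and $\xi_i$ down to $\bar\xi\in v\mathbb Z^{d-1}$. Then round $y_i-\bar\xi\cdot(a_i-\bar a)$ down to $\bar y\in uv\mathbb Z$. Indices with the same $(\bar a,\bar\xi,\bar y)$ form a *$z$-cell*. Within a cell, use the coordinates
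$$a'_i=\frac{a_i-\bar a}u,\qquad\xi_i'=\frac{\xi_i-\bar\xi}v,\qquad y_i'=\frac{y_i-\bar\xi\cdot(a_i-\bar a)-\bar y}{uv},$$
whose entries lie in $[0,1)$. With $c_i'=y_i'-\xi_i'\cdot a_i'$, we have
$$E'_{ij}:=E_{ij}/(uv)=y'_j-c'_i-\xi'_i\cdot a'_j.$$

For $\lambda\ge1$, call $j$ *$(z,\lambda)$-close* to $i$ if
$$|a_i-a_j|\le\lambda u,\qquad|\xi_i-\xi_j|\le\lambda v,\qquad|E_{ij}|\le\lambda uv.$$
Indices in one $z$-cell are $(z,C)$-close. Conversely, the indices $(z,\lambda)$-close to a given $i$ meet at most $C\lambda^{2d}$ cells. Indeed, there are $C\lambda^{2d-2}$ choices of $(\bar a,\bar\xi)$, and for each of them
$$y_j-\bar\xi\cdot(a_j-\bar a)=y_i-\bar\xi\cdot(a_i-\bar a)+E_{ij}+(\xi_i-\bar\xi)\cdot(a_j-a_i)$$
lies in an interval of length $C\lambda^2uv$. It follows that a $z$-cell meets at most $C\delta^{-2d|z-z'|_1}$ of the $z'$-cells, and at most $C$ of them if $z'\le z$ coordinatewise.

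Let $\mathcal N(z)$ be the number of nonempty $z$-cells, and let $M(z)$ be their largest size. The logarithms of both, to base $1/\delta$, are Lipschitz in $z$ up to an additive $o(1)$.

**Step 3: regularization.** Take a grid in $\Delta$ with $O(\sqrt{\log(1/\delta)})$ points and mesh $o(1)$. For each grid point $z$ in turn, group the indices by the dyadic size of their current $z$-cell, and keep the largest group. This makes $M(z)\mathcal N(z)$ at most twice the number of indices before the step. Later deletions cannot increase that product.

Altogether a fraction $\delta^{o(1)}$ of the indices survives. Let $N$ now denote their number. By Step 2 and the Arzelà–Ascoli argument, there are $\alpha>d_\star$ and a Lipschitz function $g$ such that, uniformly on $\Delta$,
$$N=\delta^{-\alpha+o(1)},\qquad\mathcal N(z)=\delta^{-g(z)+o(1)},\qquad M(z)=N\delta^{g(z)+o(1)}.\tag{4}$$
Clearly $g(0)=0$. If $p+q=1$, each cell splits into $O(1)$ parts on which $|E_{ij}|\le\delta$. So (G2) gives $g=\alpha$ there.

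By Lemma A.1, for some $\beta\in(0,1/2)$ the set of $z$ satisfying
$$\partial_sg(z)\ge d+1+2\beta\qquad\text{for all }0<s\le1-|z|_1\tag{5}$$
has positive measure. Put $l_0=\lceil2d/\beta\rceil$. Since translation is continuous in $L^1$, this set contains a progression $z_l=z_0+lte_1$, $0\le l\le l_0$, with $t>0$. These choices do not depend on $\delta$. Put $w_0=\delta^t$.

**Step 4: many coarse incidences.** Let $R_l$ be the common refinement of the cell partitions at $z_0,\dots,z_l$. Let $\Theta$ be the partition by the slope $\xi_i$ rounded to $\delta^{q+t}\mathbb Z^{d-1}$, where $q$ is the second coordinate of $z_0$. For small $\delta$, we have $H(\Theta\mid R_0)\le d\log(1/w_0)$. By the chain rule, some $l<l_0$ satisfies
$$I(\Theta;R_{l+1}\mid R_l)\le\tfrac\beta2\log(1/w_0).$$
Fix this $l$, and put $z=z_l$, $R=R_l$ and $Q=R_{l+1}$. Use the primed coordinates of the $z$-cells, and let $L$ be the partition by $(R,\Theta,\lfloor c'/w_0\rfloor)$. Since $R$ has at most $C\mathcal N(z)$ classes,
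$$I(Q;L)\le H(R)+I(Q;\Theta\mid R)+H(L\mid R,\Theta)\le\log\big(C\mathcal N(z)\,w_0^{-1-\beta/2}\big).$$

Suppose that $k\in Q(j)\cap L(i)$. Then $i,j,k$ lie in one $R$-class. Moreover, $(a_j',y_j')$ is within $Cw_0$ of $(a_k',y_k')$, and $(\xi_i',c_i')$ is within $Cw_0$ of $(\xi_k',c_k')$. Since $E'_{kk}=0$, this gives $|E'_{ij}|\le C_1w_0$.

Let $\mathcal P$ be the set of pairs $j\le i$ in a common $R$-class, and let $Z=N^2\delta^{g(z)}$. Lemma A.2 yields
$$\big|\{(j,i)\in\mathcal P:|E'_{ij}|\le C_1w_0\}\big|\ge Z\,w_0^{1+\beta/2}\,\delta^{o(1)}.\tag{6}$$

**Step 5: Fourier decay.** Put $S(\tau)=\sum_{\mathcal P}\mathrm e(\tau E'_{ij})$ and $w_1=\delta^{1-|z|_1}$. Note that $w_1\le w_0$, because $z_{l+1}\in\Delta$.

Let $w=\delta^s\in[w_1,1]$, and work within one $R$-class. Indices whose points $(a',y')$ share a cube of side $w$ are $(z+se_1,C)$-close, so there are at most $CM(z+se_1)$ of them. Indices whose parameters $(\xi',c')$ share such a cube are $(z+se_2,C)$-close, since $E'_{ij}=c'_j-c'_i+(\xi'_j-\xi'_i)\cdot a'_j$. There are at most $CM(z+se_2)$ of these.

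Repeatedly halving the index range splits $\mathcal P$ into $O(\log N)$ layers, one of which is the diagonal. Each layer is a union of product sets, each inside one $R$-class, with disjoint first factors and disjoint second factors. Apply Lemma A.3 to every product and sum by Cauchy–Schwarz. Using (4) and (5), we obtain
$$\int_{1/w\le|\tau|\le2/w}|S|\le CN\log N\;w^{-d_\star}\sqrt{M(z+se_1)M(z+se_2)}\le Z\,w^\beta\,\delta^{-o(1)}.\tag{7}$$
For $w<w_1$, the occupancy bounds at $w_1$ still apply, and give the bound $Zw_1^\beta(w_1/w)^{d_\star}\delta^{-o(1)}$. For all $\tau$, we also have $|S(\tau)|\le NM(z)\le Z\delta^{-o(1)}$.

**Step 6: contradiction.** Fix smooth, compactly supported probability densities $\chi_0$ and $\chi_1$, with $\chi_0>0$ on $[-C_1,C_1]$ and $\chi_1$ supported in $J$. For $b\in\{0,1\}$, let
$$F_b=\sum_{\mathcal P}w_b^{-1}\chi_b(E'_{ij}/w_b)=\int\hat\chi_b(w_b\tau)\,S(\tau)\,d\tau.$$
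By (6), $F_0\ge Zw_0^{\beta/2}\delta^{o(1)}$.

By (3), only diagonal pairs contribute to $F_1$, so $F_1\le CN/w_1$. Since $M\ge1$ and $d_\star\ge1$, the second inequality in (7) at $w=w_1$ gives $F_1\le Zw_1^\beta\delta^{-o(1)}$. Finally,
$$|\hat\chi_0(w_0\tau)-\hat\chi_1(w_1\tau)|\le C\min\big\{w_0|\tau|,\ 1,\ (w_1|\tau|)^{-d-1}\big\}.$$
Summing the bounds of Step 5 over $|\tau|\le1$ and over dyadic ranges gives $|F_0-F_1|\le Zw_0^\beta\delta^{-o(1)}$.

Hence $w_0^{\beta/2}\le w_0^\beta\,\delta^{-o(1)}$. This is impossible, because $w_0=\delta^t$ with $t>0$ fixed. ∎

## B Variances and dictionaries

### B.1 Upper bound on the sum (Proof of Theorem 2, upper bound)

A *$K$-chain* is a sequence of points $x_i\in\mathcal X$ and functions $f_i(x)=\phi_i(\vartheta_i\cdot x)$, with $\vartheta_i\in\{\theta_1,\dots,\theta_n\}$, such that
$$f_i(x_i)=1,\qquad\eta\|\phi_i\|^2\le K,\qquad\sum_{j<i}f_i(x_j)^2\le\tfrac1{16}.$$

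**Lemma B.1 (Length of a chain).** *For $K\ge2$, every $K$-chain has length at most $CK^\epsilon\min\{nK^{1/(2\nu)},K^{d_\star/(2\nu)}\}$.*

**Proof.** A chain remains a chain when $K$ increases, so we may take $K$ large. Put $r=\lfloor\nu\rfloor$ and $\delta=K^{-1/(2\nu)}(\log K)^{-2/\nu}$.

Split $\phi_i$ at frequency $1/\delta$. By Cauchy–Schwarz, the high-frequency part is bounded by $C\|\phi_i\|\delta^\nu$. The derivative of order $r+1$ of the low-frequency part is bounded by $C\|\phi_i\|\delta^{\nu-r-1}$. Taylor's theorem then gives a polynomial $\pi_i$ of degree at most $r$ such that $p_i(x)=\pi_i(\vartheta_i\cdot(x-x_i))$ satisfies
$$|f_i(x)-p_i(x)|\le C/\log^2K\qquad\text{whenever }|\vartheta_i\cdot(x-x_i)|\le\delta.$$

We verify (G1). We have $\pi_i(0)=1+o(1)$. By Markov's inequality for polynomials, $|\pi_i|$ is at least half its maximum over $[-\delta,\delta]$ on a subinterval of length $\delta/(2r^2+1)$. On the corresponding slab $|f_i|>1/4$, so the slab contains no earlier point.

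We verify (G2). Consider $m\le\log^2K$ indices with all $|D_{ij}|\le\delta$, and renumber them $1,\dots,m$ in order. Then
$$p_i(x_i)^2\ge\tfrac12,\qquad\sum_{j<i}p_i(x_j)^2\le\tfrac18.$$
Write $p_i=b_i\cdot\varphi$, where $\varphi(x)$ lists the monomials of degree at most $r$. Since $|\pi_i|\le C\sqrt K$ on $[-\delta,\delta]$, we have $|b_i|\le K^{C_2}$. Let
$$W_i=\tfrac18K^{-2C_2}I+\sum_{j\le i}\varphi(x_j)\varphi(x_j)^\top.$$
Then $b_i^\top W_{i-1}b_i\le1/4$, so Cauchy–Schwarz gives $\varphi(x_i)^\top W_{i-1}^{-1}\varphi(x_i)\ge2$. Therefore $3^m\le\det W_m/\det W_0\le K^C$, and $m\le C\log K$. Any larger set would contain a subset violating this bound, so (G2) holds.

Theorem 1 now gives the second bound of the lemma. For the first, group the indices by their direction and by the interval of length $\delta$ containing $\vartheta_i\cdot x_i$. There are at most $Cn/\delta$ groups, and (G2) applies to each. ∎

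We pass from chains to variances by the colouring argument of Russo and Van Roy (2013). Let $\ell_t=\|\Gamma_t(x_t,x_t)\|/\eta$, which is at most $1$ by (1). Rounds with $\ell_t\le1/T$ contribute at most $1$ to $\sum_t\ell_t$.

For each power of two $K\in[2,2T]$, consider the rounds with $1/K<\ell_t\le2/K$. By (1), each has a witness $f_t(x)=\phi_t(\vartheta_t\cdot x)$ with
$$f_t(x_t)=1,\qquad\eta\|\phi_t\|^2+\sum_{s\le t}f_t(x_s)^2\le K.$$
Assign these rounds in order to $16K$ classes. Put $t$ in a class on which the sum of $f_t(x_s)^2$ is at most $1/16$. Such a class exists by averaging, and every class is a $K$-chain. These rounds therefore contribute at most
$$\min\{2T/K,\ 32\cdot(\text{largest length of a }K\text{-chain})\}.\tag{8}$$
For every $K$, we have $\min\{T/K,\,nK^{1/(2\nu)},\,K^{d_\star/(2\nu)}\}\le\Psi(n,T)$. Summing over the $O(\log T)$ values of $K$ and adjusting $\epsilon$ completes the proof. ∎

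### B.2 Hard query sequences (Proof of the lower bounds in Theorems 2 and 3)

**Lemma B.2 (Constructions).** *For small $\delta$, there is a sequence $(x_i,\vartheta_i)$ with $|D_{ij}|>\delta$ for all $j<i$ that uses at least $c\delta^{-(d-1)/2}$ directions, each at least $c\delta^{-1}$ times. If $c\delta^{-1}$ is replaced by $c\delta^{-1+\epsilon}$, the inequality can be required for all $j\ne i$.*

**Proof.** To $(a,e)\in[-1,1]^{d-1}\times[-1,1]$, attach the point $(a,|a|^2+e)$ and the normal $(-2a,1)$. The inner product of this normal with the displacement to the point attached to $(a',e')$ is
$$|a'-a|^2+e'-e.\tag{9}$$
Scaling the points into $\mathcal X$ and normalizing the normals changes (9) by bounded factors.

For the first claim, take $a$ in a grid of spacing $\sqrt{C\delta}$ and $e$ in a grid of spacing $C\delta$. Order the pairs by decreasing $e$. Then (9) is at least $C\delta$ for every earlier pair.

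For the second claim, fix a totally real number field of degree $k\ge\max\{2,1/\epsilon\}$. Let $\mathcal A$ be the set of its integers with all conjugates in $[-M,M]$. Let $\mathcal E$ be the set of its integers of trace zero with all conjugates in $[-M^2,M^2]$. Counting lattice points gives $|\mathcal A|\asymp M^k$ and $|\mathcal E|\asymp M^{2k-2}$.

Take $a\in M^{-1}\mathcal A^{d-1}$ and $e\in M^{-2}\mathcal E$. For distinct pairs, $M^2$ times (9) is an algebraic integer. It is nonzero: its trace is positive if $a\ne a'$, and otherwise $e\ne e'$. Its conjugates are $O(M^2)$, and their product has absolute value at least $1$. So (9) has absolute value at least $cM^{-2k}$. Choose $M=c'\delta^{-1/(2k)}$ with $c'$ small. ∎

A smooth bump of height $1$ supported in $[-\delta,\delta]$ can be chosen with squared norm at most $C_3\delta^{-2\nu}$. Let $C_4=1+\rho\eta C_3$. For large $T$, define $\delta$ by
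$$N_0:=\min\{n\delta^{-1},\delta^{-d_\star}\}=\frac{T\delta^{2\nu}}{2C_4}.$$
Then $N_0\asymp\Psi(n,T)$ and $\delta\ge1/T$. Also $\delta\to0$ as $T\to\infty$, uniformly in $n$.

From either construction, keep $N\le N_0$ points that use at most $n$ directions, and make these directions tasks. We can take $N\ge cN_0$ in the first construction and $N\ge c\delta^\epsilon N_0$ in the second. Query the points in order, each $K=\lceil C_4\delta^{-2\nu}\rceil$ times. This uses at most $T$ rounds. Spend the rest at the first point.

Let $\phi_i$ be the bump centred at $\vartheta_i\cdot x_i$. It vanishes at the projections of all earlier points. During the $K$ queries of $x_i$, formula (1) therefore gives a variance of at least
$$\frac{\eta}{\eta C_3\delta^{-2\nu}+K}\ge\frac\eta{2K}.$$
The first construction thus gives $\Lambda(n,T)\ge\eta N/2\ge c\Psi(n,T)$. For bounded $T$, the first round suffices.

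Now use the second construction, and suppose that $x_i\notin\mathcal D$. Let $j$ be the task with direction $\vartheta_i$. Then $\phi_i$ vanishes at the projections of the whole dictionary, so $P_j\phi_i=0$. The Nyström variance of task $j$ at $x_i$ is therefore at least
$$\|\phi_i\|^{-2}\ge\delta^{2\nu}/C_3>\rho\eta/K.$$
The exact variance is at most $\eta/K$. An accurate dictionary must hence contain all $N\ge cT^{-\epsilon}\Psi(n,T)$ points. ∎

### B.3 Sampling a dictionary (Proof of Theorem 3, upper bound)

This is the standard leverage-score argument. Let $\varepsilon_0=(\rho-1)/(\rho+1)$ and $q=3\varepsilon_0^{-2}\log(8nT)$. Keep round $s$ independently with probability $p_s=\min\{1,q\|\Gamma_T(x_s,x_s)\|/\eta\}$. Since variances decrease in time, the expected number kept is at most $q\Lambda(n,T)/\eta$.

Fix a task $j$, and let $\varphi_s$ be its kernel section at query $s$. Put
$$V=\sum_s\varphi_s\varphi_s^\top,\qquad V_{\mathcal D}=\sum_{s\text{ kept}}p_s^{-1}\varphi_s\varphi_s^\top.$$
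After conjugation by $(V+\eta I)^{-1/2}$, the difference $V_{\mathcal D}-V$ is a sum of independent centred operators on a space of dimension at most $T$. Each has norm at most $1/q$, and their total variance is at most $1/q$. By the matrix Bernstein inequality (Tropp, 2012), except with probability $2T\exp(-q\varepsilon_0^2/3)=1/(4n)$,
$$\pm(V_{\mathcal D}-V)\preceq\varepsilon_0(V+\eta I).$$
Conjugating by $P_j$ gives $\pm(V_{\mathcal D}-P_jVP_j)\preceq\varepsilon_0(P_jVP_j+\eta I)$. So $V+\eta I$ and $P_jVP_j+\eta I$ agree within the factor $\rho$. These operators are the denominators in (1) and in its Nyström version.

By a union bound and Markov's inequality, some accurate dictionary has size at most $2q\Lambda(n,T)/\eta$. Theorem 2 completes the proof. ∎

## C Arbitrary anisotropy (Proof of Theorem 4)

Formula (1) now holds with functions $\phi(A_jx)$, where $\phi\in H^{\nu+d/2}(\mathbb R^d)$. The reduction (8) is unchanged. Fix $K$, and write $\bar\gamma=\max_j\gamma_T(k_j,\eta)$, which is at least a constant.

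Since $\nu<1$, we have $|\phi(u)-\phi(u')|\le C\|\phi\|\,|u-u'|^\nu$. Put $h=cK^{-1/(2\nu)}$ with $c$ small. If index $i$ of a $K$-chain uses the matrix $A$, then $|A(x_j-x_i)|>h$ for all $j<i$.

For each task, let $s_1\ge s_2$ be the two largest singular values of its matrix. Let $b_l$ be $\max\{1,s_l/h\}$ rounded up to a power of two. Let $m$ be the largest value of $b_1b_2$ over the tasks, and put $X=\min\{T/K,m^{d_\star}\}$.

We first show that (8) is at most $CT^{2\epsilon}X$. This is clear if $m\ge T$. Otherwise there are $O(\log^2(2T))$ types $(b_1,b_2)$. For each type, split $\mathcal X$ into $O(b_2^d)$ equal cubes of diameter at most $1/(2b_2)$. Let $\vartheta_i$ be the top right singular vector of the matrix used by index $i$. For indices $j<i$ of one type in one cube,
$$h<hb_1|\vartheta_i\cdot(x_j-x_i)|+h/2.$$
Rescale the cube and apply Theorem 1 with $\delta=cb_2/b_1$. The chain has at most
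$$Cb_2^d\,(b_1/b_2)^{d_\star+\epsilon}\le Cm^{d_\star+\epsilon}$$
indices of each type, which proves the claim.

It remains to show that $X\le C\bar\gamma^{\varrho}$. We may assume that $X>1$. Then the task attaining $m$ has $s_1>h$. Let $A$ be its matrix. For any $\lambda\ge1$, the set $A\mathcal X$ contains at least $c\lambda m$ points at mutual distance at least $h/\lambda$. Query a preimage of each $\lceil K\lambda^{2\nu}\rceil$ times, stopping if the budget runs out.

Bumps of radius $h/\lambda$ have squared norm $O(K\lambda^{2\nu})$. So each of these rounds has variance at least $c/(K\lambda^{2\nu})$, and adds at least a constant multiple of this to the information gain. Hence
$$\bar\gamma\ge c\min\{T/(K\lambda^{2\nu}),\ \lambda m\}\ge c\min\{X\lambda^{-2\nu},\ \lambda X^{1/d_\star}\}.$$
The choice $\lambda=X^{(1-1/d_\star)/(2\nu+1)}$ gives $\bar\gamma\ge cX^{1/\varrho}$. Summing over $K$ and adjusting $\epsilon$ proves the inequality.

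Finally, the tasks of Theorem 2 correspond to matrices of rank one. For large $n$, they have $\bar\gamma=\tilde O(T^{1/(2\nu+1)})$ and a sum of at least $cT^{\varrho/(2\nu+1)}$. So $\varrho$ cannot be decreased. ∎
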